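# Approximate Optimization over Semidefinite Semimetric Relaxations in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semidefinite relaxations of max-cut and of sparsest cut with general demands, strengthened by all the triangle inequalities. For $n$ nodes and polynomially bounded integer weights, we give a randomized algorithm that uses $n^{\omega}(\log n/\varepsilon)^{O(1)}$ arithmetic operations. It returns a feasible dual solution involving $n(\log n/\varepsilon)^{O(1)}$ triangle inequalities. It also returns a primal solution whose value is within a factor $1+\varepsilon$ of the dual one, and which satisfies the triangle inequalities up to a relative error $O(\varepsilon)$. For max-cut, an exactly feasible point can be returned instead, with an additive gap of $\varepsilon$ times the total absolute weight. A smaller exponent for this last task, with weights of both signs, would improve Williams' exact algorithm for max-cut.

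## 1 Introduction

Let $G=(V,E)$ be the complete graph on $n\ge3$ nodes. The *semimetric polytope* $\mathcal M$ consists of the vectors $x\in\mathbb R^E$ that satisfy the *triangle inequalities*

$$\left.\begin{array}{r}x_{ij}+x_{jk}-x_{ik}\ge 0\\ x_{ij}+x_{jk}+x_{ik}\le 2\end{array}\right\}\quad\text{for all distinct } i,j,k\in V. \tag{1}$$

A vector satisfying the homogeneous ones is a *semimetric*. Let $\mathcal N$ be the cone of the vectors of the form $x_{ij}=\|v_i-v_j\|^2$, with the $v_i$ in a Euclidean space. The *elliptope* $\mathcal E$ is obtained by also requiring $\|v_i\|^2=1/4$. We ask how fast one can optimize over these two sets subject to the triangle inequalities. The question has two main sources.

1. For $c\in\mathbb R^E$, the number
$$\max\{c\cdot x\mid x\in\mathcal E\cap\mathcal M\}\tag{2}$$
bounds the maximum weight of a cut. It underlies the exact solver of Rendl, Rinaldi and Wiegele [17] and, in minimization form, the approximation algorithm for Min UnCut of [1].

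2. For capacities $c\ge0$ and demands $d\ge0$, the Goemans–Linial relaxation
$$\min\{c\cdot x/d\cdot x\mid x\in\mathcal N,\ x\text{ a semimetric},\ d\cdot x>0\}\tag{3}$$
lies between the maximum concurrent flow and the sparsest cut. It is within a factor $O(\sqrt{\log n})$ of the latter [5, 8].

The cubic number of inequalities is an obstacle even without the semidefinite constraint. Frangioni, Lodi and Rinaldi [9] attack it by Lagrangian relaxation inside a cutting plane scheme, and evaluate their methods experimentally. Projection methods are studied in [21]. For the linear relaxations, multiflow algorithms give approximation schemes that take about $n^3$ time on dense graphs [13], and a related linear program for correlation clustering is approximated in polylogarithmically many rounds in [7].

For the semidefinite relaxations, the bounds of Arora, Hazan and Kale [3] are at least cubic. The algorithms of Arora and Kale [4] and Sherman [18] for uniform sparsest cut are faster, but they stop as soon as rounding succeeds, leaving a gap of order $\sqrt{\log n}$. We know of no earlier subcubic method that reaches an arbitrarily small gap for (2) or (3).

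We show that a Lagrangian scheme needs only $(\log n/\varepsilon)^{O(1)}$ rounds. Each round generates a nearly linear number of inequalities and costs $(\log n/\varepsilon)^{O(1)}$ matrix products. The results are as follows.

- For (3), and for the minimization form of (2), the gap is *relative*, however small the optimum is (Theorems 1 and 3). The dual solution and the primal semidefinite constraint are exact. The primal triangle inequalities hold up to a relative error.
- For (2) we also obtain an exactly feasible point with gap $\varepsilon\|c\|_1$ (Corollary 1). When $c\ge0$ this is an approximation scheme in the usual sense.
- The exponent in Corollary 1 cannot be lowered without improving the max-cut algorithm of Williams [22] (Theorem 4).

The main idea is to use one tree, which approximates all the cuts of the input, for two purposes. Its Laplacian spectrally dominates every combination of inequalities that can be routed in the tree, and this makes the dual iteration converge quickly. Its cuts repair the primal point cheaply whenever no such combination is substantially violated.

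Several ingredients come from earlier work. Such trees precondition flow problems in [19] and linear systems in [14]. The dual iteration is the matrix multiplicative weights method of [4]. Repairing a nearly feasible semidefinite solution is also the approach of [20], for additive error and explicitly listed constraints.

**Conventions.** We fix $\omega>2$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations; $\omega=2.372$ is admissible [2]. Input weights are integers of absolute value $n^{O(1)}$, and $0<\varepsilon\le1/3$. The notation $O^*$ hides factors $(\log n/\varepsilon)^{O(1)}$. These factors are large, and we make no claim of practical efficiency. We count comparisons and arithmetic operations on real numbers, including square roots. Our algorithms are randomized and succeed with probability at least $1-1/n$.

## 2 Optimizing over the Semidefinite Semimetric Cone

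We write $\delta(S)$ for the incidence vector of the cut defined by $S$. For vectors $w,w'$ indexed by node pairs, $w\preceq w'$ means that $w\cdot x\le w'\cdot x$ for all $x\in\mathcal N$. Equivalently, the Laplacian matrix $L(w'-w)$ is positive semidefinite. The *triangle vector* of an ordered triple $(i,j,k)$ is the vector $g$ with $g\cdot x=x_{ij}+x_{jk}-x_{ik}$.

**Theorem 1.** *Let $c,d\ge0$, where $d\ne0$ and the support of $c$ connects $V$. In $O^*(n^\omega)$ operations one can find a number $\lambda>0$, multipliers $y_g\ge0$ for $O^*(n)$ triangle vectors, and a point $x\in\mathcal N$ such that*

*(a) $c-\lambda d-\sum_g y_g\,g\succeq0$;*

*(b) $d\cdot x>0$ and $c\cdot x\le(1+\varepsilon)\lambda\,d\cdot x$;*

*(c) $\mu\le x\le(1+\varepsilon)\mu$ for some semimetric $\mu$.*

By (a), $\lambda$ is a lower bound on (3). We do not claim that (3) is at most $(1+\varepsilon)\lambda$, since $x$ need not be a semimetric. See [11] for the difference between exact and relaxed triangle inequalities in this setting.

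We develop the tools in the generality needed in Section 3. Let $N\supseteq V$ be a set of $O(n)$ nodes, and let $b\ge0$ be a vector on its pairs whose support connects $N$. We assume that the entries of $b$ are polynomially bounded and have a polynomially bounded common denominator. For Theorem 1, $N=V$ and $b=c$.

We use the following result of Räcke, Shah and Täubig [16], with the running time due to Peng [15].

> In $O^*(n^2)$ time one can construct, with high probability, a rooted tree $T$ of height $O(\log n)$ with leaf set $N$ and the following property. For a tree edge $a$, let $S_a$ be the set of leaves below it, and give $a$ the capacity $\kappa_a=b\cdot\delta(S_a)$. Then every $S\subseteq N$ can be separated from $N\setminus S$ by deleting tree edges of total capacity at most $\alpha\,b\cdot\delta(S)$, where $\alpha=O(\log^4n)$.

After suppressing nodes with one child, $T$ has $O(n)$ edges. Let $h=O(\log n)$ bound the number of edges on a path of $T$. For a vector $w$ on the pairs of $N$, the *load* of $a$ is $|w|\cdot\delta(S_a)$, where $|w|$ is taken entrywise. The *congestion* of $w$ is the norm

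$$\operatorname{cong}(w)=\max_a\frac{|w|\cdot\delta(S_a)}{\kappa_a}.$$

In particular $\operatorname{cong}(b)=1$.

**Lemma 1.** *In $O(n^\omega)$ operations one can compute a vector $H\ge0$, whose support connects $N$, with the following properties for some $K=O(\alpha\log n)$, $K\ge1$.*

*(a) Every $w$ satisfies $-h\operatorname{cong}(w)H\preceq w\preceq h\operatorname{cong}(w)H$.*

*(b) If $w\ge0$ and $w\preceq H$, then $w\cdot\mu\le K\,b\cdot\mu$ for every semimetric $\mu$.*

*Proof.* For $\xi\in\mathbb R^N$, let $Q(\xi)$ be the minimum of $\sum_{a=uv}\kappa_a(\xi_u-\xi_v)^2$ over all extensions of $\xi$ to the inner nodes of $T$. The matrix of $Q$ is a Schur complement of the Laplacian of $T$. It is therefore the Laplacian $L(H)$ of a connected graph with weights $H\ge0$.

Take a minimizing extension and apply the Cauchy–Schwarz inequality along each tree path. This gives

$$\sum_{ij}|w_{ij}|(\xi_i-\xi_j)^2\le h\sum_{a=uv}\bigl(|w|\cdot\delta(S_a)\bigr)(\xi_u-\xi_v)^2\le h\operatorname{cong}(w)\,Q(\xi),$$

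which is (a).

If $\xi$ is the indicator of $S$, restricting the minimum to 0–1 extensions gives $H\cdot\delta(S)\le\alpha\,b\cdot\delta(S)$. Cuts belong to $\mathcal N$, so the vector $w$ of (b) satisfies $w\cdot\delta(S)\le\alpha\,b\cdot\delta(S)$ for all $S$. By Bourgain's theorem [6], some nonnegative combination $\nu$ of cuts satisfies $\mu\le\nu\le O(\log n)\mu$. Hence $w\cdot\mu\le w\cdot\nu\le\alpha\,b\cdot\nu\le K\,b\cdot\mu$. ∎

Next we pack inequalities into the tree without listing them.

**Definition 1.** *A* family *is a set of items, each having some node pairs as its* legs*, of one of the following kinds.*

*(i) The items are the triples $(i,j,k)$ with $A_{ij}=B_{jk}=C_{ik}=1$, for given 0–1 matrices $A,B,C$ indexed by $V$ with zero diagonals. The legs are $ij$ and $jk$.*

*(ii) The items are as in (i), with the additional leg $ri$, for a fixed node $r\in N\setminus V$.*

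*(iii) There are $O(n)$ explicitly listed items, each with one leg.*

*A set $F$ of tree edges* blocks *an item if it meets the tree path of one of its legs.*

Kinds (ii) and (iii) are used only in Section 3. Let $w_g$ denote the incidence vector of the legs of item $g$.

**Lemma 2.** *Given a family, one can find in $O^*(n^\omega)$ operations a set $F$ that blocks every item, and weights $y_g\ge0$ on $O^*(n)$ items, such that*

$$\operatorname{cong}\Bigl(\sum_g y_gw_g\Bigr)\le4\qquad\text{and}\qquad\kappa(F)\le6h\sum_gy_g.$$

*Proof.* We first compute implicit weights $\bar y$ by simultaneous increases, as in parallel packing algorithms [12]. Give all items the same weight $n^{-O(1)}$, small enough that $\sum\bar y_gw_g$ has congestion at most 1. Then repeat two steps: put into $F$ every edge whose load is at least its capacity, and double the weight of every unblocked item.

The load of an edge no longer changes once it is in $F$, so the congestion never exceeds 2. An item whose weight reaches $\max_a\kappa_a$ becomes blocked. Thus all items are blocked after $O(\log n)$ repetitions.

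For kinds (i) and (ii), the unblocked items all have the same weight. They are described by three matrices as in Definition 1, obtained by zeroing entries of $A$ and $B$. With these matrices, the number of unblocked items with given $(i,j)$ is $A_{ij}(CB^{\mathsf T})_{ij}$. The number with given $(j,k)$ is $B_{jk}(A^{\mathsf T}C)_{jk}$. Row sums of the first table give the numbers for the legs $ri$.

Hence we can maintain the total weight on each pair, for each leg position, and all the tree loads, in $O^*(n^\omega)$ operations. We also record when each pair is first separated by $F$, so that any single $\bar y_g$ is available in constant time. Kind (iii) is handled directly.

Now we sample. Put $\pi=\sum_a\delta(S_a)/\kappa_a$ and $Z=\sum_g\bar y_g\,(w_g\cdot\pi)$. Since $Z$ is the sum of the ratios of load to capacity, $Z=O(n)$. Draw $M$ independent items, choosing $g$ with probability $\bar y_g(w_g\cdot\pi)/Z$. For each draw of $g$, add $Z/(M\,w_g\cdot\pi)$ to $y_g$.

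Every load is preserved in expectation, and one draw adds at most $Z/M$ to any ratio of load to capacity. Let $M$ be a large multiple of $n\log(n/\varepsilon)$. By Chernoff's bounds, all these ratios are at most 4, and those in $F$ are at least $1/2$, except with a probability that is an arbitrarily high power of $\varepsilon/n$. Item $g$ contributes at most $3hy_g$ to the sum of the loads, so $\kappa(F)/2\le3h\sum y_g$.

To make one draw, choose a leg position and a pair $uv$ in proportion to their total weight times $\pi_{uv}$. Then choose the missing node in proportion to $\bar y_g$. For a leg $ri$, first choose $j$ from the table of the legs $ij$, and then $k$. Each draw takes $O(n)$ operations. ∎

The next lemma is our separation routine. It returns violated inequalities together with a repair $z$, and the violation pays for the repair. Let $\gamma,\eta\in(0,1/4]$ be parameters, with $1/\gamma$ an integer and $1/\gamma,1/\eta=O^*(1)$.

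**Lemma 3.** *Let $x\in\mathcal N$ satisfy $H\cdot x=1$. In $O^*(n^\omega)$ operations one can find a nonnegative combination $\Gamma$ of $O^*(n)$ triangle vectors on $V$, with $\operatorname{cong}(\Gamma)=O^*(1)$, and a nonnegative combination $z$ of cuts, such that*

$$\gamma^{-3}\,b\cdot z\le-\Gamma\cdot x+\eta/2,\tag{4}$$

*and such that $\hat x=x+z$ satisfies*

$$\hat x_{ik}\le(1+4\gamma)(\hat x_{ij}+\hat x_{jk})\quad\text{for all distinct }i,j,k\in V.\tag{5}$$

*Proof.* Put $s_0=\gamma^4\eta/(2\|b\|_1)$. Consider the *scales* $s=2s_0,4s_0,\dots$, up to the first one that exceeds all entries of $x$. Lemma 1(a), applied to a unit vector, bounds these entries by $h/\min_a\kappa_a$. So there are $O^*(1)$ scales.

Call a triple *bad at scale $s$* if its three entries in $x$ are at most $s$ and its vector satisfies $g\cdot x<-\gamma s$. Divide $[0,s]$ into intervals of length $\gamma s/6$. Prescribing an interval for each of $x_{ij},x_{jk},x_{ik}$ defines a family of kind (i). Keep the choices of intervals on whose product the form $g$ is at most $-\gamma s/2$. Every bad triple belongs to a kept family, and there are $O^*(1)$ families in all.

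Apply Lemma 2 to each kept family, and form

$$\Gamma'=12h\gamma^{-5}\sum_gy_g\,g,\qquad z'=\frac s\gamma\sum_{a\in F}\delta(S_a).\tag{6}$$

These satisfy

$$-\Gamma'\cdot x\ge6h\gamma^{-4}s\sum_gy_g\ge\gamma^{-4}s\,\kappa(F)=\gamma^{-3}\,b\cdot z'.\tag{7}$$

A cut that separates $i$ from $k$ separates the ends of $ij$ or of $jk$. Hence $\operatorname{cong}(\sum y_gg)\le8$.

Let $\Gamma$ be the sum of the vectors $\Gamma'$. Let $z$ be the sum of the vectors $z'$ and of the constant vector with entries $s_0/\gamma$. The latter is a multiple of $\sum_i\delta(\{i\})$, and it contributes exactly $\eta/2$ to the left side of (4). This proves (4).

Since $z$ is a semimetric, (5) is clear if $x_{ik}\le x_{ij}+x_{jk}$. Otherwise $x_{ik}$ is the largest of the three entries. If $x_{ik}\le s_0$, then $x_{ik}\le\gamma z_{ij}$. If $x_{ik}>s_0$, take the scale with $s/2<x_{ik}\le s$. There are two cases.

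- If the triple is bad at scale $s$, it is blocked, so $x_{ik}\le s\le\gamma(z_{ij}+z_{jk})$.
- If it is not, then $(1-2\gamma)x_{ik}\le x_{ij}+x_{jk}$, so $x_{ik}\le(1+4\gamma)(x_{ij}+x_{jk})$.

In each case, adding $z_{ik}\le z_{ij}+z_{jk}$ gives (5). ∎

Note that $\hat x\in\mathcal N$. Let $\mu$ be the shortest path semimetric on $V$ for the lengths $\hat x$. Halving a path repeatedly and applying (5) gives

$$\mu\le\hat x\le(1+4\gamma)^{\lceil\log_2n\rceil}\mu\quad\text{on }V.\tag{8}$$

**Lemma 4.** *Let $\operatorname{cong}(\varphi)\le3$. With $O^*(1)$ calls to the separation routine and $O^*(n^\omega)$ further operations, one can find either*

*(A) an average $\bar\Gamma$ of returned vectors such that $\varphi-\bar\Gamma\succeq0$, or*

*(B) a point $x\in\mathcal N$ with $H\cdot x=1$ whose repair satisfies $\varphi\cdot x+\gamma^{-3}b\cdot z<\eta$.*

*Proof.* Delete the row and column of one node from all Laplacians, and factor $L(H)=R^{\mathsf T}R$. Put $[w]=R^{-\mathsf T}L(w)R^{-1}$. By Lemma 1(a), the spectral norm of $[w]$ is at most $h\operatorname{cong}(w)$.

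A positive semidefinite matrix $P$ of trace 1 gives the Gram matrix $R^{-1}PR^{-\mathsf T}$. Placing the deleted node at the origin, we obtain $x\in\mathcal N$ with $w\cdot x=\operatorname{tr}([w]P)$ for all $w$. In particular $H\cdot x=1$.

Call the separation routine at this $x$. If (B) fails, then (4) gives $(\varphi-\Gamma)\cdot x\ge\eta/2$. The matrix $[\varphi-\Gamma]$ has norm at most some $\rho=O^*(1)$, $\rho\ge1$, which is known in advance.

Let $M_\ell$ be the matrix obtained in round $\ell$, and let $P_\ell$ be $\exp(-\theta\sum_{j<\ell}M_j)$ divided by its trace. For $\theta\rho\le1$, the matrix multiplicative weights bound [4] states that after $J$ rounds

$$\lambda_{\min}\Bigl(\sum_{\ell}M_\ell\Bigr)\ge\sum_\ell\operatorname{tr}(M_\ell P_\ell)-\theta\rho^2J-\frac{\ln|N|}\theta.$$

Take $\theta=\eta/(8\rho^2)$ and $J=\lceil8\ln|N|/(\theta\eta)\rceil$. In round $\ell$ we use a positive semidefinite matrix of trace 1 within $\eta/(4\rho)$ of $P_\ell$ in trace norm. The exponent has norm $O^*(1)$, so the normalized square of a Taylor polynomial of degree $O^*(1)$ provides such a matrix.

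If (B) never occurs, every term $\operatorname{tr}(M_\ell P_\ell)$ is at least $\eta/4$. The right side above is then nonnegative, which gives (A). ∎

This proof uses only (4) and the bound on $\operatorname{cong}(\Gamma)$.

*Proof of Theorem 1.* Choose $\gamma=\Theta(\varepsilon/\log n)$ so that the factor in (8) is at most $1+\varepsilon$. Put $\eta=\varepsilon/(4K)$ and $\lambda_0=1/\operatorname{cong}(d)$. Some cut $\delta(S_a)$ has ratio exactly $\lambda_0$ in (3).

Apply Lemma 4 to $\varphi=c-\lambda d$ for $\lambda=\lambda_0,\ \lambda_0/(1+\varepsilon),\dots$, until (A) occurs. In every trial $\operatorname{cong}(\varphi)\le2$.

If a trial ends with (B), then $\hat x$ satisfies (c). By Lemma 1(b),

$$c\cdot\hat x-\lambda\,d\cdot\hat x\le\varphi\cdot x+c\cdot z<\eta\le\eta\,H\cdot\hat x\le2\eta K\,c\cdot\mu\le\tfrac\varepsilon2\,c\cdot\hat x.$$

Hence $d\cdot\hat x>0$, and the ratio of $\hat x$ is at most $(1+\varepsilon)\lambda$.

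Since $c$ is integral and connected, $\mu_{ij}\le c\cdot\mu$ for every pair. The ratio of $\hat x$ is therefore at least $1/(2\|d\|_1)$. As $\lambda_0\le\|c\|_1$, outcome (A) occurs within $O(\log n/\varepsilon)$ trials.

Return the corresponding $\lambda$ and multipliers, together with the point $\hat x$ of the preceding trial. If there was no preceding trial, return the cut of ratio $\lambda_0$. The ratio of the returned point is at most $(1+\varepsilon)^2\lambda$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

The error in (c) does not affect the known guarantee for sparsest cut. By the results of Chang, Naor and Ren [8] on quasisymmetric images of subsets of Hilbert space, an $n$-point metric whose square root embeds in Hilbert space with bounded distortion embeds in $\ell_1$ with distortion $O(\sqrt{\log n})$. This applies to $\mu$. Thus $\lambda$ estimates the value of the sparsest cut with general demands within a factor $O(\sqrt{\log n})$, in $O^*(n^\omega)$ operations. We do not analyze the time needed to extract a cut.

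The small size of the dual solution is not special to triangles. Write $g=g^+-g^-$ for the decomposition into positive and negative parts.

**Theorem 2.** *Let $c,d$ be as in Theorem 1. Let $\mathcal G$ be a finite set of nonzero vectors, including the triangle vectors, such that $g\cdot\delta(S)\ge0$ for all $g\in\mathcal G$ and all $S$. Then there exist $\lambda>0$, nonnegative multipliers on $O^*(n)$ members of $\mathcal G$, and $x\in\mathcal N$ that satisfy (a)–(c) of Theorem 1 and*

$$g^-\cdot x\le(1+\varepsilon)\,g^+\cdot x\quad\text{for all }g\in\mathcal G.$$

*The bound $O^*(n)$ does not depend on $\mathcal G$.*

*Proof.* We replace Lemma 3 by a linear program. Minimize $c\cdot z$ over the nonnegative combinations $z$ of the cuts $\delta(S_a)$, subject to $\gamma\,g^+\cdot z\ge-g\cdot x$ for $g\in\mathcal G$. The program is feasible because every $g^+$ is nonzero.

Its dual maximizes $-\sum y_g\,g\cdot x$ subject to $y\ge0$ and $\gamma\sum y_g\,g^+\cdot\delta(S_a)\le\kappa_a$ for all $a$. A basic optimal solution has $O(n)$ nonzero entries.

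Put $\Gamma=\gamma^{-3}\sum y_gg$. Duality gives (4). Since $g^-\cdot\delta(S_a)\le g^+\cdot\delta(S_a)$, we have $\operatorname{cong}(\Gamma)\le2\gamma^{-4}$. Finally $g\cdot z\ge0$, so $-g\cdot\hat x\le\gamma\,g^+\cdot\hat x$ for all $g\in\mathcal G$. This implies (5) and the required inequalities. The proof of Theorem 1 now applies unchanged. ∎

## 3 Optimizing over the Semimetric Polytope and the Elliptope

For $c\in\mathbb Z^E$, define the *deficit* of $x\in[0,1]^E$ by

$$\Delta(x)=\sum_{c_{ij}>0}c_{ij}(1-x_{ij})+\sum_{c_{ij}<0}|c_{ij}|\,x_{ij}.$$

Maximizing $c\cdot x$ is the same as minimizing $\Delta(x)$. The minimum can be far smaller than $\|c\|_1$, so a relative error in the deficit is a demanding requirement. Let $\sigma_g(x)$ denote the slack of an inequality $g$ of (1).

**Theorem 3.** *In $O^*(n^\omega)$ operations one can find a number $\lambda\ge0$, multipliers $y_g\ge0$ for $O^*(n)$ inequalities of (1), and a point $x^*\in\mathcal E$ such that*

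*(a) $\Delta(x)-\sum_gy_g\sigma_g(x)\ge\lambda$ for all $x\in\mathcal E$;*

*(b) $\Delta(x^*)\le(1+\varepsilon)\lambda$;*

*(c) some $\mu\in\mathcal M$ satisfies $|x^*_{ij}-\mu_{ij}|\le\varepsilon\min\{x^*_{ij},1-x^*_{ij}\}$ for all $ij\in E$.*

Thus $\lambda$ is a lower bound on the deficit over $\mathcal E\cap\mathcal M$, and hence over all cuts. Moreover $\Delta(\mu)\le(1+\varepsilon)^2\lambda$. Up to this factor, the bound is at least as strong as the semimetric bound computed in [9].

The new difficulty is that adding a repair changes the norms of the vectors $v_i$. We deal with it by introducing a root that represents the origin.

*Proof.* Let $\tau$ be the minimum deficit over $\mathcal M$.

**Step 1: a rough cut.** Take two copies $i,i'$ of each node. If $c_{ij}<0$, introduce the edges $ij$ and $i'j'$. If $c_{ij}>0$, introduce $ij'$ and $i'j$. All have weight $|c_{ij}|$. A similar doubling is used in [9].

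Suppose that no $i$ is connected to $i'$. The components then come in mirror pairs, and choosing one from each pair defines a cut of deficit zero. We return this cut, with $\lambda=0$ and $y=0$.

Otherwise, take $x\in\mathcal M$ of deficit $\tau$. By (1), the values

$$m_{ij}=m_{i'j'}=x_{ij},\qquad m_{ij'}=1-x_{ij},\qquad m_{ii'}=1$$

form a semimetric. Its total weighted length on the doubled graph is $2\tau$. This is at least 1, because some path joins a node to its copy. Add $1/(2n^2)$ to the weight of every pair, and build the tree for the resulting weights $b$. Then $b\cdot m\le2\tau+1\le4\tau$.

For each $i$ in turn, send as much flow as the remaining capacities allow along the tree path from $i$ to $i'$. Let $w$ be the vector of the amounts sent and $F$ the set of saturated edges. Since $\operatorname{cong}(w)\le1$, Lemma 1 gives

$$\kappa(F)\le h\|w\|_1=h\,w\cdot m\le h^2K\,b\cdot m\le4h^2K\tau.$$

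Discard each edge of $G$ that has a copy whose ends are separated by $F$. The discarded absolute weight is at most $\kappa(F)$, and no $i$ remains connected to $i'$. As above, we obtain a cut of deficit

$$W\le4h^2K\tau=\tau\,(\log n)^{O(1)}.\tag{9}$$

Now *switch* on this cut: replace $x_{ij}$ by $1-x_{ij}$ and $c_{ij}$ by $-c_{ij}$ on its edges. Switching preserves $\mathcal E$, the deficit and condition (c), and it permutes the inequalities (1). We may therefore assume that

$$\Delta(x)=W-c^+\cdot x+c^-\cdot x,\qquad\|c^+\|_1=W>0.$$

**Step 2: the rooted problem.** Let $N=V\cup\{r\}$. From now on put

$$b_{ij}=|c_{ij}|,\qquad b_{ri}=\frac Wn+\sum_jc^+_{ij}\qquad(i,j\in V),$$

and let $T,H,h,K$ refer to these weights. We have $\sum_ib_{ri}=3W$. Define the linear form

$$t(x)=\frac4{3W}\sum_ib_{ri}x_{ri},$$

whose coefficient vector has congestion at most $4/(3W)$. A point of $\mathcal E$ extends to a point of $\mathcal N$ on $N$ with $x_{ri}=1/4$, and then $t(x)=1$.

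Besides the triangle vectors on $V$, we use the *perimeter forms* $2t(x)-x_{ij}-x_{jk}-x_{ik}$ and the *norm forms* $\pm(4x_{ri}-t(x))$. When $t(x)>0$, we extend the routine of Lemma 3 by the following families at the scale $s=2t(x)$.

- The norm forms with value below $-\gamma s$ make up a family of kind (iii), with legs $ri$.
- The perimeter forms with three entries at most $s$ and value below $-\gamma s$ are covered by families of kind (ii), using the same intervals as before.

For each new family we add the vectors (6) to $\Gamma$ and $z$. Inequality (7) holds as before, so (4) is preserved. Adding cuts to $z$ also preserves (5).

Each new item has a leg at $r$, and the tree edge at the leaf $r$ has capacity $3W$. Hence $\sum y_g\le12W$ in each new family, and the terms $t(x)$ contribute $O(1)$ to the congestion of $\sum y_gg$. The other terms are bounded by the legs. Therefore $\operatorname{cong}(\Gamma)=O^*(1)$ still holds.

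If a new item is blocked, some $S_a$ with $a\in F$ separates $r$ from one of its nodes $i$. That node satisfies

$$z_{ri}\ge2t(x)/\gamma.\tag{10}$$

Let $\gamma=\beta^2$, where $1/\beta$ is a sufficiently large integer of size $(\log n)^{O(1)}/\varepsilon$. Put $\eta=\gamma/(64K)$. For each $\lambda'=\gamma W,2\gamma W,\dots,W$, apply Lemma 4, with the extended routine, to the form

$$\varphi\cdot x=(W-\lambda')\,t(x)-c\cdot x.$$

Its congestion is at most $4/3+1$.

The norm forms vanish on $\mathcal E$, so outcome (A) gives (a) for $\lambda'$. Let $\lambda$ be the largest value with outcome (A). If there is none, take $\lambda=0$ and $y=0$. If $\lambda=W$, return $x^*=0$. Otherwise the trial $\lambda'=\lambda+\gamma W$ has produced $x$ and $z$ as in (B), and we construct $x^*$ from them.

**Step 3: normalization.** Write $t=t(x)$. Since $x_{ij}\le2x_{ri}+2x_{rj}$, we have $c^+\cdot x\le\frac32Wt$. Then (B) gives

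$$c^-\cdot x+\gamma^{-3}b\cdot z<\eta+\tfrac32Wt,\qquad\text{and hence}\qquad b\cdot\hat x<\eta+4Wt.$$

A simple path in $N$ splits into at most four parts, each an edge at $r$ or a path in $V$. We may assume that the factor in (8) is at most 2. Since $\hat x\in\mathcal N$, the Cauchy–Schwarz inequality shows that $\hat x$ is at most 8 times its shortest path semimetric on $N$.

Lemma 1(b) now gives $1\le H\cdot\hat x\le8K(\eta+4Wt)$. It follows that $Wt>1/(64K)$, that is, $\eta<\gamma Wt$. Divide $x$ and $z$ by $t$. We then have $t(x)=1$ and

$$c^\pm\cdot x\le2W,\qquad b\cdot z\le\gamma^2W,\qquad W-c\cdot x\le\lambda+2\gamma W.\tag{11}$$

**Step 4: removing exceptional nodes.** For $\theta$ uniform in $(0,\gamma)$, the set $U=\{i\in V\mid z_{ri}>\theta\}$ has expected boundary weight at most $b\cdot z/\gamma$. Trying all thresholds, we find one with

$$b\cdot\delta(U)\le\gamma W.$$

By (10), no item of the new families has all its nodes in $V\setminus U$. Thus $|4x_{ri}-1|\le2\gamma$ for $i\in V\setminus U$. The entries of $x$ on $V\setminus U$ are then at most 2, so the triangles there have perimeter at most $2+2\gamma$. As $z_{ij}\le2\gamma$ on $V\setminus U$, we obtain on this set

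$$4\hat x_{ri}=1+O(\gamma),\qquad\hat x_{ij}+\hat x_{jk}+\hat x_{ik}\le2+O(\gamma).\tag{12}$$

The nodes of $U$ may have large norms, but $t(x)=1$ limits their contribution:

$$\sum_{i\in U}b_{ri}x_{ri}\le\frac{3W}4-(3W-\gamma W)\frac{1-2\gamma}4=O(\gamma W).$$

The pairs that meet $U$ have total $c^+$-weight at most $\sum_{i\in U}b_{ri}\le\gamma W$. Using $x_{ij}\le2x_{ri}+2x_{rj}$ again, we get

$$\sum_{ij\text{ meets }U}c^+_{ij}x_{ij}=O(\gamma W).\tag{13}$$

**Step 5: returning to the elliptope.** Represent $4\hat x$ by vectors, with $r$ at the origin. For $i\in V\setminus U$, let $\ell_i=1+O(\gamma)$ be the length of the vector of $i$. Let $Y$ be the Gram matrix of the corresponding unit vectors, so that

$$4\hat x_{ij}=(\ell_i-\ell_j)^2+2\ell_i\ell_j(1-Y_{ij}).$$

Put $Y'_{ij}=Y_{ij}/(1+(\ell_i-\ell_j)^2/2)$. The kernel $1/(1+(u-v)^2/2)$ is positive semidefinite, being a mixture of Gaussian kernels. By Schur's product theorem, $Y'$ is positive semidefinite with unit diagonal. Moreover

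$$2(1-Y'_{ij})=\frac{(\ell_i-\ell_j)^2+2(1-Y_{ij})}{1+(\ell_i-\ell_j)^2/2}=(1+O(\gamma))\,4\hat x_{ij}.$$

On $V\setminus U$, define $x^*_{ij}=(1-\beta)(1-Y'_{ij})/2$. This is a convex combination of a point of the elliptope and the empty cut. By (12) and $\gamma=\beta^2$, its perimeters are at most 2. By (5), it satisfies the homogeneous triangle inequalities up to a factor $1+O(\gamma)$.

Let $\mu$ be its shortest path semimetric. Then $\mu$ satisfies (1) on $V\setminus U$, and the argument for (8) gives $0\le x^*-\mu\le O(\gamma\log n)\,x^*$. Since $1-x^*_{ij}\ge\beta$,

$$|x^*_{ij}-\mu_{ij}|\le O(\beta\log n)\min\{x^*_{ij},1-x^*_{ij}\}.$$

Extend both $x^*$ and $\mu$ by 0 inside $U$, and by $1/2$ between $U$ and $V\setminus U$, as for the weak edges of a semicut in [9]. The extension of $\mu$ satisfies (1). The extension of $x^*$ lies in $\mathcal E$: give all nodes of $U$ one vector orthogonal to the others. This proves (c).

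Finally, (11), (13) and the bound on $b\cdot\delta(U)$ give

$$c^-\cdot x^*\le c^-\cdot x+O(\gamma W),\qquad c^+\cdot x^*\ge c^+\cdot x-O(\beta W).$$

Hence $\Delta(x^*)\le\lambda+O(\beta W)$. By (9) and the choice of $\beta$, the last term is at most $\varepsilon\tau/4$. By (c), $\tau\le\Delta(\mu)\le2\Delta(x^*)$. Therefore $(1-\varepsilon/2)\Delta(x^*)\le\lambda$, which implies (b). ∎

**Corollary 1.** *In $O^*(n^\omega)$ operations one can find a point $x\in\mathcal E\cap\mathcal M$, and multipliers for $O^*(n)$ triangle inequalities whose Lagrangian bound on (2) is at most $c\cdot x+\varepsilon\|c\|_1$. If $c\ge0$, then $c\cdot x$ is at least $1-2\varepsilon$ times the optimum of (2).*

*Proof.* The point $x^*$ of Theorem 3 violates each inequality of (1) by at most $3\varepsilon/2$. The point $\frac12\mathbf1\in\mathcal E$ has slack $1/2$ in each of them. Thus $x=(1-3\varepsilon)x^*+\frac{3\varepsilon}2\mathbf1$ lies in $\mathcal E\cap\mathcal M$, and $\Delta(x)\le\lambda+3\varepsilon\|c\|_1$. Now replace $\varepsilon$ by $\varepsilon/3$. For $c\ge0$, the optimum of (2) is at least $\|c\|_1/2$. ∎

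One may ask whether matrix multiplication can be avoided. Williams [22] solves unweighted max-cut on $\nu$ nodes in $2^{\omega\nu/3}\nu^{O(1)}$ time, and we know of no better exponent for general graphs. An improvement of Corollary 1 would carry over to that problem.

**Theorem 4.** *Let $a\ge2$. Suppose that an algorithm, given $\varepsilon$ and polynomially bounded integer weights $c$ of arbitrary signs, finds with probability at least $1-1/n$ a point of $\mathcal E\cap\mathcal M$ whose value is within $\varepsilon\|c\|_1$ of (2), in $O^*(n^a)$ operations. Then unweighted max-cut on $\nu$ nodes can be solved, with bounded error and in the same model of computation, in $2^{a\nu/3}\nu^{O(1)}$ operations.*

The proof is in the Appendix. The theorem concerns finding a point, and we do not know whether it extends to estimating only the optimal value. We also leave open whether Theorems 1 and 3 hold with exact primal feasibility at the same cost.

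## Appendix

*Proof of Theorem 4.* It suffices to decide whether a graph on $\nu$ nodes has a cut with at least $B$ edges. After adding at most two isolated nodes, divide the nodes into three equal parts, as in [22]. Let $V_p$ be the set of sign assignments to part $p$, and let $V$ be the disjoint union of $V_1,V_2,V_3$. Thus $n=O(2^{\nu/3})$.

A triple $(i,j,k)\in V_1\times V_2\times V_3$ defines a cut. Its size can be written as

$$\operatorname{cut}(i,j,k)=B-\tfrac12+f_{12}(i,j)+f_{23}(j,k)+f_{13}(i,k),$$

where each $f_{pq}$ is a bilinear function of two sign vectors plus a function of one of them. Consequently $-f_{pq}$ is the inner product of two feature vectors, each depending on one argument. Their norms are at most some $D=\nu^{O(1)}$. We use mutually orthogonal coordinates for the three pairs $pq$.

Put $\zeta=1/(20D^2)$, and let $w_1,w_2,w_3$ be unit vectors at mutual angles of $120^\circ$. For $i\in V_p$, form a unit vector $u_i$ by concatenating

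- the vector $\sqrt{2/3}\,w_p$,
- the two feature vectors of $i$, multiplied by $\sqrt\zeta$, and
- a coordinate used only by $i$, which brings the norm to 1.

Let $Y_{ij}=u_i\cdot u_j$ and $x^\circ_{ij}=(1-Y_{ij})/2$. Then $x^\circ\in\mathcal E$.

In terms of $Y$, the inequalities (1) read $\pm Y_{ij}\pm Y_{jk}\pm Y_{ik}\ge-1$, with an even number of minus signs. Without the features, $Y_{ij}$ would be $2/3$ within a set $V_p$ and $-1/3$ across two of them. Every inequality would then have slack at least $1/3$, except for the perimeter inequalities on $V_1\times V_2\times V_3$.

The features change each entry by at most $1/10$, so only these exceptional inequalities can be violated. For them,

$$x^\circ_{ij}+x^\circ_{jk}+x^\circ_{ik}=2+\tfrac\zeta2\bigl(\operatorname{cut}(i,j,k)-B+\tfrac12\bigr).$$

If every cut has fewer than $B$ edges, then $x^\circ\in\mathcal E\cap\mathcal M$. Otherwise the $\ell_\infty$ distance from $x^\circ$ to $\mathcal M$ is at least $\zeta/12$.

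We distinguish the two cases with the assumed algorithm, using $\varepsilon=\zeta/50$. Run the Hedge algorithm [10] with one expert for each pair $ij$ and each sign. In round $\ell$, its distribution defines a signed vector $c^\ell$ with $\|c^\ell\|_1\le1$. Round the entries toward zero to multiples of $\varepsilon/n^2$, scale them to integers, and call the assumed algorithm to obtain $x^\ell\in\mathcal M$. Give the expert $(ij,\pm)$ the gain $\pm(x^\circ_{ij}-x^\ell_{ij})\in[-1,1]$.

Suppose that $x^\circ\in\mathcal E\cap\mathcal M$. Then the gain $c^\ell\cdot(x^\circ-x^\ell)$ of Hedge is at most $2\varepsilon$ in every round, including the rounding error. After $O(\varepsilon^{-2}\log n)$ rounds, no expert has an average gain exceeding that of Hedge by more than $\varepsilon$. The average $\bar x$ of the points $x^\ell$ therefore satisfies $\|x^\circ-\bar x\|_\infty\le3\varepsilon$.

In the other case $\|x^\circ-\bar x\|_\infty\ge\zeta/12>3\varepsilon$, since $\bar x\in\mathcal M$. Computing this norm thus decides the question. There are $\nu^{O(1)}$ calls, each with $1/\varepsilon=\nu^{O(1)}$, and the remaining work is $n^2\nu^{O(1)}$. ∎
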